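# Ranking and Selection with Streaming Input Data: An Exact Reduction to Fixed Data with Optimal Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

When simulation runs alongside input data collection, each run uses an input model that later data will revise. The outputs are then neither independent nor identically distributed, which is the central obstacle in ranking and selection with streaming data. We show that this obstacle can be removed exactly. A replay procedure makes $M$ runs in each of $T$ stages and, after a short delay, holds $MT$ outputs with exactly the law they would have if all data had been available from the start. Nothing is assumed about the simulator. For a fixed allocation the expected delay is bounded uniformly in $T$. It is of order $v$ stages, where $v$ is an explicit constant of the input model. Adaptive selection procedures are also reproduced exactly, with delay $o(T)$ whenever their allocation fractions converge to positive limits. We then determine the smallest delay achievable by any unbiased method that loses no precision, including likelihood-ratio methods. With many input streams it is the value of an explicit optimal stopping problem, and it is asymptotic to $v/(2e)$ when $1\ll v\ll T$. Replay attains it without knowing $T$.

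## 1 Introduction

**Ranking and selection** (R&S) uses stochastic simulation to find the best of finitely many designs. In the fixed budget formulation, a given number of runs is divided among the designs so as to make the probability of correct selection (PCS) large [2, 3, 7]. The classical theory rests on each design producing independent and identically distributed (i.i.d.) outputs.

The input distributions that drive a simulator must usually be estimated from data. If all data are collected first, as in [21], the outputs are i.i.d. given the fitted model and classical procedures apply. The drawback is that the computer is idle during collection. If collection and simulation each take $T$ stages, the decision takes $2T$ stages.

Wang and Zhou [19] therefore collect data and simulate simultaneously. They run each stage under the current estimate and average the outputs across stages. They identify the resulting non-i.i.d. outputs as the main difficulty of the problem, and their central limit theorem shows that the variance due to input uncertainty doubles. Discarding old outputs reduces this factor but inflates the simulation variance [20]. Other approaches regain i.i.d. outputs by assuming a finite input support [18] or a finite parameter set [14]; the extension of [14] to continuous parameters guarantees consistency. Likelihood-ratio methods [6, 9] reweight old outputs, but the weighted outputs do not have the law of fresh runs.

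This leaves a basic question open. *Can one simulate while the data arrive and still obtain exactly the experiment that one would have run afterwards, and how much extra time does this require?* We answer it for general parametric inputs. Our contributions are as follows.

1. **An exact reduction with bounded delay** (Theorem 2). Any sequential procedure for fixed data can be run on streaming data with exactly the same law of outputs and selection, at every horizon and for every simulator. For fixed allocations, the expected extra time is bounded independently of $T$. In particular, the doubling of the input variance disappears.

2. **Lower bounds for every fixed input model** (Theorem 1). Call a method lossless if it is unbiased and at least as precise as simulating after all data have arrived. Up to constants, no lossless method has a smaller delay. A lossless method that samples from the current fitted model needs a delay of order at least $\sqrt T$, however it reweights its outputs.

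3. **The sharp optimal delay** (Theorem 3). With many exponential-family streams, the optimal delay is the value $V(T,v)$ of an optimal stopping problem, and our procedure attains it. Here
$$v=\sum_{\text{streams}}\frac{(\text{variates used per run})\times(\text{number of parameters})}{\text{observations collected per stage}},$$
and $V(T,v)\sim v/(2e)$ when $1\ll v\ll T$.

The delay is bounded for the following reason. Let $q_t$ be the fitted density at stage $t$. The number of runs needed near an input realization $\xi$ is proportional to $tq_t(\xi)$. Each stage adds one to $t$ and changes $q_t(\xi)$ by a relative amount of order $1/t$. Thus $tq_t(\xi)$ resembles a random walk with positive drift, and such a walk stays close to its running maximum. Few runs that were once needed become permanently useless.

The coupling that we use is known. Sampling many distributions from one Poisson process appears in [1, 11, 13], and recently in speculative decoding [10]. Importance mixing [15] also recycles samples by rejection, but it couples only consecutive distributions. Here it would discard a fraction of order $1/t$ of the $Mt$ runs at every stage. Our priority rule is analogous to the push-the-laggard rule in Aldous's "up the river" problem [16]. To our knowledge, the reduction, the bounded delay and its optimal value are new.

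Section 2 states the problem. Section 3 derives the optimization problem that limits the delay. Section 4 presents the procedure, Section 5 gives its guarantees, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Basic Setting

There are $K$ designs. A *scenario* $\xi$ is the vector of input variates used by one run. It takes values in a standard Borel space $\Xi$ and has density $q_\theta$ with respect to a $\sigma$-finite measure $\nu$. Unmarked integrals are with respect to $\nu$.

Running design $i$ on $\xi$ returns an output drawn from an unknown kernel $P_i(\cdot\mid\xi)$, independently across runs. We call $(P_1,\dots,P_K)$ the *simulator*. When they exist, $\mu_i(\theta)$ and $\sigma_i^2(\theta)$ denote the mean and variance of the output for $\xi\sim q_\theta$.

Each run costs one unit. Drawing a scenario and evaluating $q_\theta$ are free, as is appropriate when the simulator is the expensive component. Access to $q_\theta$ is also assumed in [19] for gradient estimation.

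**Assumption 1** (Parametric input distributions). A scenario consists of independent variates, $k_s\ge1$ of which have density $f_{s,\theta_s}$, for $s=1,\dots,S$. The set $\Theta_s\subset\mathbb R^{p_s}$ is compact and convex, and the true value $\theta_s^c$ lies in its interior.

1. The density $f_{s,\theta_s}(x)$ is positive and continuously differentiable in $\theta_s$. For every $\theta_s\in\Theta_s$ the score has mean zero and satisfies $\mathbb E_{\theta_s}|\nabla\log f_{s,\theta_s}|^4\le a_s^4$.
2. The data streams are independent, and the observations $\zeta_s$ in stream $s$ are i.i.d. A known statistic $D_s$ satisfies $\mathbb ED_s(\zeta_s)=\theta_s^c$ and $\mathbb E|D_s(\zeta_s)-\theta_s^c|^4\le b_s^4$.

A batch of $n_s\ge1$ observations from each stream arrives at the start of every stage. The sizes $n_s$ may be any feasible allocation of any number of data budgets. Let $\bar D_{s,t}$ be the average of $D_s$ over the first $t$ batches, let $\hat\theta_{s,t}$ be its projection onto $\Theta_s$, and write $q_t=q_{\hat\theta_t}$.

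With $I_s$ the Fisher information at $\theta_s^c$ and $\Sigma_s=\operatorname{Cov}D_s(\zeta_s)$, define
$$v_s=\frac{k_s\operatorname{tr}(I_s\Sigma_s)}{n_s},\qquad v=\sum_sv_s,\qquad \bar v=\sum_s\frac{k_sa_s^2b_s^2}{n_s}.$$
We assume $v_s>0$. Then $1\le\bar v/v\le\max_sa_s^2b_s^2/\operatorname{tr}(I_s\Sigma_s)$, so $\bar v$ and $v$ agree up to a factor that depends only on the individual input families. For an exponential family with sufficient statistic $D_s$, we have $v_s=k_sp_s/n_s$. In the four-channel inventory example of [19], an equal split of the collection budget gives $v=4.24$, against a horizon of $1000$ stages.

The next lemma controls how the fitted model moves. Throughout, $C$ denotes an absolute constant unless stated otherwise, and
$$r_t=\min(t,T-t),\qquad \ell_t=t+r_t/2.$$

**Lemma 1.** Under Assumption 1, for all $1\le\tau\le t$,
$$\mathbb E\int|q_\tau^{1/4}-q_t^{1/4}|^4\le\bar v^2(1/\tau-1/t)^2.\tag{1}$$
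Any sequence of random densities that satisfies (1) also satisfies, for every $R>0$,
$$\mathbb E\int\max_{\tau\le l\le t}|q_l^{1/4}-q_t^{1/4}|^4\le C\bar v^2(1/\tau-1/t)^2,\tag{2}$$
$$\mathbb E\int\max_{t:\,r_t\ge R}(\ell_tq_t-Tq_T)^+\le C\bar v^2/R.\tag{3}$$

An empty maximum is zero. The proof is in Appendix A.1.

### 2.2 Data-First and Streaming Procedures

A *data-first procedure* is a family $(\mathcal A_t)_{t\ge1}$. The rule $\mathcal A_t$ sees $t$ batches, requests $Mt$ runs one at a time, and selects a design. Each request names a design and is answered by a run on a fresh scenario from $q_t$. Requests may depend on the data, on earlier outputs and on randomization. Let $N_{i,t}$ be the number of requests for design $i$. The allocation is *fixed* if $N_{i,t}=m_it$ for positive integers $m_i$ that sum to $M$.

A *streaming procedure* makes $M$ runs in each stage $t=1,\dots,T$. It chooses their designs and scenarios using only the first $t$ batches, earlier outputs and randomization. It then makes $B_T$ additional runs without new data. Its *delay*, measured in stages, is
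$$\Delta_T=\mathbb EB_T/M.$$
Waiting for all the data before doing any useful simulation has delay $T-1$.

Our lower bounds apply to a class that is much larger than the procedures that reproduce i.i.d. samples.

**Definition 1** (Lossless procedure). Fix an allocation $(m_i)$. A streaming procedure is *lossless* if it returns estimates $\hat\mu_i$ such that, for every value of the data and every simulator with outputs in $[0,1]$,
$$\mathbb E[\hat\mu_i\mid\text{data}]=\mu_i(\hat\theta_T),\qquad \operatorname{Var}(\hat\mu_i\mid\text{data})\le\frac{\sigma_i^2(\hat\theta_T)}{m_iT},\qquad i=1,\dots,K.$$
We write $\Delta_T^{\max}$ for the supremum of its delay over these simulators.

A lossless procedure may know $T$, adapt to outputs, and use arbitrary weights or control variates.

## 3 Delay Optimization

### 3.1 A Coverage Problem

A lossless procedure must place enough runs in every region of the scenario space. This leads to the problem
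$$\min\ \mathbb E\int(Tq_T-\lambda_T)^+\quad\text{s.t.}\quad 0=\lambda_0\le\lambda_1\le\dots\le\lambda_T,\quad\int\lambda_t=t,\tag{4}$$
where the function $\lambda_t$ may depend only on the first $t$ batches. Here $M\lambda_t$ represents the intensity of the scenarios run through stage $t$.

**Lemma 2.** For every lossless procedure there is a feasible $(\lambda_t)$ with
$$\Delta_T^{\max}\ge\mathbb E\int(Tq_T-\lambda_T)^+.$$
If every run in stage $t$ uses a fresh draw from $q_t$, one can take $\lambda_t=q_1+\dots+q_t$.

**Theorem 1** (Lower bounds). Suppose Assumption 1 holds.

1. Every sequence of lossless procedures, even one that knows $\theta^c$, satisfies
$$\liminf_{T\to\infty}\Delta_T^{\max}\ge\frac1{144}\Big(\frac v{\bar v}\Big)^2v-\frac12.$$
2. If every run in stage $t\le T$ uses a fresh draw from $q_t$, then $\liminf_{T\to\infty}\Delta_T^{\max}/\sqrt T>0$.

The proofs are in Appendices A.2 and A.3. By part 2, a bounded delay cannot be obtained by aggregating the usual outputs more cleverly. The scenarios themselves must be chosen differently.

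### 3.2 An Optimal Stopping Problem

For feasible $(\lambda_t)$, define the surplus
$$\Psi_t(y)=\int(\lambda_t-yq_t)^+.\tag{5}$$
The objective of (4) equals $\mathbb E\Psi_T(T)$. Moreover, $\Psi_t(y)$ is at least $t-y$ and at least $\int(\lambda_{t-1}-yq_t)^+$.

Lemma 5 below shows that, with many streams, the ratio $q_t/q_\tau$ acts in such integrals like an independent lognormal variable $L_{\tau,t}$, where
$$\log L_{\tau,t}\sim\mathcal N(-\kappa^2/2,\kappa^2),\qquad \kappa^2=v(1/\tau-1/t).\tag{6}$$
This motivates the recursion
$$\psi_1(y)=(1-y)^+,\qquad\psi_t(y)=\max\{t-y,\ \mathbb E\psi_{t-1}(yL_{t-1,t})\},\qquad V(T,v)=\psi_T(T).$$

To write it as a stopping problem, let $W$ be a standard Brownian motion and put
$$w_t=v(1/t-1/T),\qquad Z_t=e^{W(w_t)-w_t/2}.$$
Dynamic programming gives
$$\psi_T(y)=\sup_\tau\mathbb E(\tau-yZ_\tau)^+,$$
where $\tau$ is chosen by observing $Z_T,Z_{T-1},\dots,Z_1$ in this order.

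**Lemma 3.** If $v\to\infty$ and $T/v\to\infty$, then $V(T,v)/v\to1/(2e)$. If $T\to\infty$ and $T/v\to0$, then $V(T,v)/T\to1$.

The proof is in Appendix A.4.

## 4 Multi-Stage Replay Procedure

### 4.1 Scenario Lists

For each design $i$, let $\Pi_i$ be a Poisson process on $\Xi\times(0,\infty)$ with intensity $\nu(d\xi)\,du$. These processes are independent of each other and of the data. Each point $(\xi,u)$ carries an output drawn from $P_i(\cdot\mid\xi)$, which is revealed when the point is run.

At stage $t$, give the point $(\xi,u)$ the *key* $u/q_t(\xi)$. The *stage-$t$ list* of design $i$ is $\Pi_i$ sorted by increasing key.

> **Algorithm 1 (Replay).**
>
> **Input:** a data-first procedure $(\mathcal A_t)$ and the stage-wise budget $M$.
>
> **For** $t=1,\dots,T$:
> 1. Receive batch $t$, update $q_t$, and form the stage-$t$ lists.
> 2. Start $\mathcal A_t$ from the beginning. Answer its $j$th request for design $i$ with the $j$th point on list $i$. If that point has already been run, use its stored output. Otherwise run it and store the output.
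> 3. Interrupt $\mathcal A_t$ after $M$ new runs.
>
> **Output:** let the interrupted execution of $\mathcal A_T$ finish, and report its selection.

Step 3 is always reached, because $\mathcal A_t$ makes $Mt$ requests and only $M(t-1)$ outputs are stored. The horizon $T$ is used only to stop.

For a fixed allocation, we apply Algorithm 1 separately to each design with stage-wise budget $m_i$. We call this *fixed replay*. It reduces to one rule: in every stage, run the first $m_i$ points on list $i$ that have not yet been run.

### 4.2 Sequential Generation of Scenarios

Let $z_{i,t}$ be the key of the last point of design $i$ requested during stage $t$, or zero if there is none. Put $H_{i,0}=0$ and $H_{i,t}=\max(H_{i,t-1},z_{i,t}q_t)$.

**Lemma 4.** Conditional on all the data, the following hold.

1. The keys on each stage-$t$ list are the arrival times of a unit-rate Poisson process. The scenarios on the list are i.i.d. from $q_t$ and independent of the keys.
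2. The points of $\Pi_i$ run through stage $t$ are those with $u\le H_{i,t}(\xi)$. Given everything revealed so far, the other points form a Poisson process on $\{u>H_{i,t}(\xi)\}$ with the original intensity.
3. Under fixed replay, the increments $\int(H_{i,t}-H_{i,t-1})$, $t\ge1$, are i.i.d. $\mathrm{Gamma}(m_i,1)$.

The proof is in Appendix A.5. The lemma shows how to implement the procedure without constructing $\Pi_i$. In stage $t$, generate unit-rate arrival times $z$ with independent scenarios $\xi\sim q_t$. Keep a candidate if $zq_t(\xi)>H_{i,t-1}(\xi)$, and merge the kept candidates with the stored points in key order. Rejected candidates are never simulated.

## 5 Exactness and Asymptotic Optimality

### 5.1 Exactness and Bounded Delay

**Theorem 2** (Exact reduction). Suppose Assumption 1 holds. For every simulator, every data-first procedure and every $T$, Algorithm 1 has the following properties.

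1. Given the data, the requests, outputs and selection of the final execution have exactly the same joint law as under the data-first rule $\mathcal A_T$.
2. For any real numbers $m_i>0$ that sum to $M$, put $\rho_i=\max_{t\le T}\|N_{i,t}-m_it\|_2$. Then
$$\Delta_T\le C\Big(\bar v+\sum_{i=1}^K\frac{1+\rho_i}{m_i}\Big).$$
3. Fixed replay with sample means is lossless, its delay does not depend on the simulator, and
$$\sup_T\Delta_T\le C(\bar v+K/M)\le C(\bar v+1).$$

The proof is in Appendix A.6. It uses only inequality (1), positivity of the densities, and independence of the data from the processes $\Pi_i$. It therefore covers any other estimator or data process with these properties. Both $(n_s)$ and $(m_i)$ may be chosen from an independent pilot experiment, by conditioning on the pilot.

**Corollary 1.** Suppose Assumption 1 holds.

1. Replay has exactly the PCS of $\mathcal A_T$. If it is forced to stop $h$ stages after stage $T$, its PCS changes by at most $\Delta_T/h$.
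2. Consider a classical procedure that uses only simulation outputs. Suppose that under the true input distribution $N_{i,t}/t\to m_i>0$ in probability for all $i$. Then its replay has $\Delta_T=o(T)$.
3. Suppose the outputs are bounded, and let $\delta_{ik}=\mu_i-\mu_k$ for $i\ne k$. Under fixed replay, $\sqrt T(\hat\mu_i-\hat\mu_k-\delta_{ik}(\theta^c))$ is asymptotically normal with mean zero and variance
$$\sum_s\frac{\partial_{\theta_s}\delta_{ik}^\top\Sigma_s\,\partial_{\theta_s}\delta_{ik}}{n_s}+\frac{\sigma_i^2}{m_i}+\frac{\sigma_k^2}{m_k},$$
where all terms are evaluated at $\theta^c$.

The proof is in Appendix A.7. By part 2, a convergence theorem proved for a known input distribution suffices to carry a procedure over to streaming data. The first term in part 3 is half of the corresponding term in Theorem 1 of [19].

### 5.2 Asymptotic Optimality

For a fixed input model, Theorems 1 and 2 determine the order of the optimal delay. To find its exact value, we consider a sequence of problems in which no single stream dominates.

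**Assumption 2** (Many streams).

1. Each stream follows a regular minimal exponential family with sufficient statistic $D_s$ and mean parameter $\theta_s$. The set $\Theta_s$ is a compact convex subset of the interior of the mean parameter space.
2. The true parameters are independent. The natural parameter $\eta_s(\theta_s^c)$ has a continuously differentiable prior density with finite Fisher information and compact support in the interior of $\eta_s(\Theta_s)$. The triple (family, $\Theta_s$, prior) belongs to a fixed finite list.
3. Along the sequence, $v\ge1$, $\ \max_sv_s/v\to0$, and $\min_im_iv^2/T\to\infty$.

Under this assumption, expectations include the prior and constants may depend on the finite list. In particular, (1) holds with $\bar v\le Cv$. Competing procedures may use the prior, whereas replay does not. The ratio $T/v$ is not required to be bounded.

**Lemma 5.** Suppose Assumption 2 holds. Consider stages $\tau<t$ with $\liminf\tau/v>0$, and let $\kappa$ and $L=L_{\tau,t}$ be as in (6). Then
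$$\mathbb E\left|\int(\lambda-yq_t)^+-\mathbb E_L\int(\lambda-yLq_\tau)^+\right|=y\,o(\kappa),$$
where $\mathbb E_L$ averages over an independent $L$ only. The bound is uniform over $y>0$ and over integrable functions $\lambda\ge0$ that depend on the first $\tau$ batches and on randomness independent of the data.

**Theorem 3** (Optimal delay). Under Assumption 2, every sequence of lossless procedures satisfies
$$\Delta_T^{\max}\ge V(T,v)-o(v),$$
and fixed replay satisfies
$$\Delta_T=V(T,v)+o(v).$$
In particular, if also $v\to\infty$ and $T/v\to\infty$, the smallest achievable delay is
$$\frac{1+o(1)}{2e}\sum_{s=1}^S\frac{k_sp_s}{n_s}\quad\text{stages.}$$

The proofs are in Appendices A.8 and A.9.

## 6 Conclusion

R&S with streaming input data reduces exactly to R&S with fixed data. For a fixed allocation the reduction costs a bounded expected number of stages. With many streams, no lossless procedure does better to first order than running the earliest unused scenarios on each list.

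The results require that a scenario can be examined before it is simulated, and that data collection does not depend on the stored runs. The lower bounds concern the cost of matching the precision of the data-first experiment. They do not assert that any particular data-first selection rule is optimal. For adaptive procedures we have proved exactness and an upper bound on the delay, and their optimal delay remains open.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Expanding the fourth power shows that independent centered random vectors satisfy
$$\mathbb E\Big|\sum_jY_j\Big|^4\le3\Big(\sum_j\|Y_j\|_4^2\Big)^2.\tag{7}$$
Hence, for every $\theta$ and $h=(h_s)$,
$$\mathbb E_\theta(h^\top\nabla\log q_\theta)^4\le3\Big(\sum_sk_sa_s^2|h_s|^2\Big)^2.\tag{8}$$
Differentiating $q^{1/4}$ along the segment from $\theta$ to $\theta+h$ and using Jensen's inequality gives
$$\int|q_{\theta+h}^{1/4}-q_\theta^{1/4}|^4\le\frac3{256}\Big(\sum_sk_sa_s^2|h_s|^2\Big)^2.\tag{9}$$

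The difference $\bar D_{s,t}-\bar D_{s,\tau}$ is a weighted sum of centered observations whose squared weights sum to $(1/\tau-1/t)/n_s$. Projection does not increase distances, so (7) gives
$$\|\hat\theta_{s,t}-\hat\theta_{s,\tau}\|_4^2\le\sqrt3\,b_s^2(1/\tau-1/t)/n_s.$$
Substituting into (9) and applying Minkowski's inequality proves (1).

We use the following case of Móricz's inequality [12, Theorem 1]. If numbers $g_j\ge0$ satisfy $\mathbb E|\sum_{j=a}^bY_j|^4\le(\sum_{j=a}^bg_j)^2$ for all $a\le b$, then
$$\mathbb E\max_{b\le n}\Big|\sum_{j=1}^bY_j\Big|^4\le C\Big(\sum_{j=1}^ng_j\Big)^2.$$
No independence is required. Fix a positive density $\pi$ and draw $\xi\sim\pi$ independently of the data. Applying the inequality to the increments of $(q_l(\xi)/\pi(\xi))^{1/4}$, taken backwards from $l=t$, gives (2).

Next, for $0<a<b$ and $x,y\ge0$,
$$ax-by\le\frac{27ab^3}{(b-a)^3}\,|x^{1/4}-y^{1/4}|^4.\tag{10}$$
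To see this, put $z=|x^{1/4}-y^{1/4}|$ and $c=(a^{-1/3}-b^{-1/3})^{-3}$. Hölder's inequality gives
$$x\le(y^{1/4}+z)^4\le(by+cz^4)(b^{-1/3}+c^{-1/3})^3=(by+cz^4)/a.$$
Since $1-(a/b)^{1/3}\ge(1-a/b)/3$, we have $c\le27ab^3/(b-a)^3$.

Apply (10) with $a=\ell_t$ and $b=T$ to the stages with $R\le r_t<2R$.

- If $t\le T/2$, the coefficient is at most $CR$, and $1/t-1/T\le1/R$.
- If $t>T/2$, the coefficient is at most $CT^4/R^3$, and $1/t-1/T\le4R/T^2$.

By (2), each group contributes at most $C\bar v^2/R$. Summing over $R,2R,4R,\dots$ proves (3). ∎

### A.2 Proof of Lemma 2

Fix the data, a design $i$ and a set $A\subset\Xi$ with $q_T(A):=\int_Aq_T>0$. Let the *null simulator* always return zero. Under it, losslessness forces $\hat\mu_i=0$ almost surely. Let $\mathcal N_i(A)$ be the expected number of runs of design $i$ with scenario in $A$ under the null simulator, including the additional runs.

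Now change the output of design $i$ on $A$ to a Bernoulli($\epsilon$) variable. Its mean under $q_T$ is $\mu=\epsilon q_T(A)$, and its variance is at most $\mu$. Use the same internal randomization for both simulators. The two executions agree until a one is observed, which has probability at most $\epsilon\mathcal N_i(A)$. Outside this event $\hat\mu_i=0$. By the Cauchy–Schwarz inequality,
$$\mu^2\le\Big(\mu^2+\frac\mu{m_iT}\Big)\epsilon\,\mathcal N_i(A).$$
Dividing by $\epsilon\mu$ and letting $\epsilon\to0$ gives $\mathcal N_i(A)\ge m_iTq_T(A)$.

Under the null simulator, let $M\Lambda_t$ be the mean measure, given the data, of all scenarios run through stage $t$. Each increment $\Lambda_t-\Lambda_{t-1}$ is a probability measure that depends only on the first $t$ batches. Summing the last bound over $i$ gives
$$\mathbb E[B_T\mid\text{data}]/M\ge Tq_T(A)-\Lambda_T(A).$$
Let $\lambda_t$ be the density of the absolutely continuous part of $\Lambda_t$. Take $A=\{Tq_T>\lambda_T\}$, with a $\nu$-null set carrying the singular part removed. The right side becomes $\int(Tq_T-\lambda_T)^+$.

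Finally, add a multiple of $q_t$ to the $t$th increment of $\lambda$ to restore its mass to one. This can only decrease the bound. If stage $t$ draws its scenarios from $q_t$, that increment is $q_t$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Fix $j\ge1$. Let $q_T'$ be the model fitted after replacing the last $j$ batches by independent copies. The last $j$ stages add mass $j$ to $\lambda$, so Lemma 2 gives
$$\Delta_T^{\max}\ge\mathbb E\int(Tq_T-\lambda_{T-j})^+-j.$$
By symmetry between $q_T$ and $q_T'$,
$$2\,\mathbb E\int(Tq_T-\lambda_{T-j})^+\ge\mathbb E\int\big(T\max(q_T,q_T')-\lambda_{T-j}\big)=j+\frac T2\,\mathbb E\int|q_T-q_T'|.$$

Let $Y_1,\dots,Y_j$ and $Y_1',\dots,Y_j'$ be the vectors of batch means in the two versions of the last $j$ batches. We may use the same variables for every $T$, and take the earlier batches from one independent sequence. Both estimates then converge almost surely to the interior point $\theta^c$. Thus, for every $\xi$,
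$$T(q_T-q_T')(\xi)\to q_{\theta^c}(\xi)\,\Gamma,\qquad\Gamma=\nabla\log q_{\theta^c}(\xi)^\top\sum_{l\le j}(Y_l-Y_l').$$
Fatou's lemma gives $\liminf_T\Delta_T^{\max}\ge\mathbb E|\Gamma|/4-j/2$, where $\xi\sim q_{\theta^c}$.

We have $\mathbb E\Gamma^2=2jv$, and (7) and (8) give $\mathbb E\Gamma^4\le9(2j\bar v)^2$. By Hölder's inequality,
$$\mathbb E|\Gamma|\ge\frac{(\mathbb E\Gamma^2)^{3/2}}{(\mathbb E\Gamma^4)^{1/2}}\ge2c\sqrt j,\qquad c=\Big(\frac{v^3}{18\bar v^2}\Big)^{1/2}.$$
The choice $j=\lceil c^2/4\rceil$ gives $(c\sqrt j-j)/2\ge c^2/8-1/2$, as claimed.

*Part 2.* Lemma 2 gives $\Delta_T^{\max}\ge\frac12\mathbb E\int|\sum_{t\le T}(q_T-q_t)|$. Fix $\xi$ and write $\bar D_t=(\bar D_{s,t})_s$. Differentiability gives
$$q_t(\xi)=q_{\theta^c}(\xi)+\nabla q_{\theta^c}(\xi)^\top(\bar D_t-\theta^c)+R_t.$$
Here $\mathbb E|R_t|=o(t^{-1/2})$, because $q_\theta(\xi)$ is Lipschitz in $\theta$ and $\sqrt t(\bar D_t-\theta^c)$ is bounded in $L^2$.

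In $\sum_{t\le T}(\bar D_T-\bar D_t)$, the $l$th centered batch mean has weight $1-\sum_{t=l}^T1/t$. These weights are $O(\log T)$, and the sum of their squares is asymptotic to $T\int_0^1(1+\log x)^2dx=T$. By Lyapunov's central limit theorem,
$$T^{-1/2}\sum_{t\le T}(q_T-q_t)(\xi)\Rightarrow\nabla q_{\theta^c}(\xi)^\top Y,\qquad Y\sim\mathcal N\big(0,\operatorname{diag}(\Sigma_s/n_s)\big).$$
Two applications of Fatou's lemma give
$$\liminf_T\Delta_T^{\max}/\sqrt T\ge\tfrac12\,\mathbb E|\nabla\log q_{\theta^c}(\xi)^\top Y|.$$
The variable inside the absolute value has second moment $v>0$, so the bound is positive. ∎

### A.4 Proof of Lemma 3

We first record two tail estimates for $v\ge1$. Fix $X\ge1$. Uniformly in $T$ and $v$,
$$v^{-1}\,\mathbb E\max_{t\le\lceil Xv\rceil}(t-AvZ_t)^+\to0\qquad\text{as }A\to\infty.\tag{11}$$
Indeed, stages $t\le\epsilon v$ contribute at most $\epsilon$. For the other stages $w_t\le1/\epsilon$, so a positive payoff requires $\min_{w\le1/\epsilon}e^{W(w)-w/2}<(X+1)/A$. The probability of this event tends to zero, and the payoff is at most $(X+1)v$.

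The $Z_t$ are densities with respect to Wiener measure, and $Z_T=1$. They satisfy (1) with $\bar v=v$, because
$$\mathbb E|Z_\tau^{1/4}-Z_t^{1/4}|^4=\mathbb E|L_{\tau,t}^{1/4}-1|^4\le\kappa^4$$
by (9) for the normal location family. Combining (3) with (11) shows that, when $T/v\to\infty$,
$$\mathbb E\max_{t\le T-Xv}(t-TZ_t)^+\le Cv/X+o(v).\tag{12}$$

*Upper bound for $T/v\to\infty$.* Put $c=T/v-X-1/2$. For $t\ge T-Xv$, the relations $1-Z_t\le-\log Z_t$ and $T-t=w_ttT/v$ give
$$(t-TZ_t)^+\le T\big(-W(w_t)-cw_t\big)^+\le\frac T{2ec}\,e^{-2cW(w_t)-2c^2w_t}.$$
The exponential is a martingale with mean one as $t$ decreases. Optional stopping and (12) give $V\le T/(2ec)+Cv/X+o(v)$. Letting $X\to\infty$ yields $\limsup V/v\le1/(2e)$.

*Lower bound for $v\to\infty$ and $T/v\to\infty$.* With $t=T-\lfloor xv\rfloor$, Brownian scaling shows that the process $x\mapsto(t-TZ_t)/v$ converges in law, uniformly on compact intervals, to $W(x)-x$. The limit exceeds $1/2$ at some time with probability $e^{-1}$. Stopping when the payoff first exceeds $v/2$ gives $\liminf V/v\ge1/(2e)$.

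*The case $T/v\to0$.* Stop at $t=\lfloor(1-\epsilon)T\rfloor$. Then $w_t\to\infty$, so $Z_t\to0$ in probability and $\liminf V/T\ge1-\epsilon$. Since $V\le T$, the claim follows. ∎

### A.5 Proof of Lemma 4

The map $(\xi,u)\mapsto(\xi,u/q_t(\xi))$ sends the intensity $\nu(d\xi)\,du$ to $q_t(\xi)\nu(d\xi)\,dz$. Part 1 follows from the mapping and marking theorems for Poisson processes [8].

For part 2, argue by induction on $t$. In stage $t$, every point with key at most $z_{i,t}$ is requested, so the set of points that have been run is as stated. By the induction hypothesis, the keys of the points not run before stage $t$ form a marked Poisson process with continuous cumulative intensity
$$z\mapsto\int(zq_t-H_{i,t-1})^+.$$
Each request reveals this process up to the smaller of its next arrival and the next stored key. That is a stopping time, so the strong Markov property gives the claim.

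Under fixed replay, $z_{i,t}$ is the $m_i$th arrival of this process. The cumulative intensity at that arrival is $\mathrm{Gamma}(m_i,1)$, whatever the past, and it equals $\int(H_{i,t}-H_{i,t-1})$. ∎

### A.6 Proof of Theorem 2

*Part 1.* Given the data, the stage-$T$ lists are independent i.i.d. sequences of scenarios and outputs under $q_T$, by Lemma 4. The final execution is $\mathcal A_T$ applied to these sequences. The time at which an output was revealed does not affect its value.

*Part 2.* Exactly $MT$ runs are made through stage $T$, and the final execution requests exactly $MT$ points. Thus $B_T$ equals the number of *wasted* runs, meaning runs that the final execution does not request. No run of stage $T$ is wasted.

Realize $N_{i,t}$ as the number of requests for design $i$ that $\mathcal A_t$ would make on the stage-$t$ lists if it were not interrupted. By part 1, it has the data-first law.

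Let $N_i=\lceil m_iT\rceil$, and let $\gamma_i$ be the $(N_i+1)$th key on the stage-$T$ list of design $i$. Then $\gamma_i$ is independent of the data and has mean $N_i+1$. Given the data and $\gamma_i$, the first $N_i$ points, taken in random order, are i.i.d. uniform on $\{u<\gamma_iq_T(\xi)\}$. The points in $\{u>\gamma_iq_T(\xi)\}$ form a Poisson process with the original intensity.

For $t<T$, define
$$\mathcal R_{i,t}=\{(\xi,u):u\le\gamma_i\ell_tq_t(\xi)/T\},\qquad e_t=\int(\ell_tq_t-Tq_T)^+.$$
The points in $\mathcal R_{i,t}$ form an initial segment of the stage-$t$ list. Let $J_{i,t}$ count those among them that are also among the first $N_i$ points of the stage-$T$ list. Given the data, $J_{i,t}$ is binomial with $N_i$ trials and success probability
$$\int\min(\ell_tq_t/T,\,q_T)=(\ell_t-e_t)/T.$$

Call a stage $t<T$ *good* if $r_t\ge\bar v$, $e_t\le r_t/8$, and
$$N_{i,t}\le m_i(t+r_t/8)\le J_{i,t}\qquad\text{for all }i.$$

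**Stages that are not good.** By (3) and Markov's inequality, $\mathbb P(e_t>r_t/8)\le C\bar v^2/r_t^2$. By Chebyshev's inequality,
$$\mathbb P\big(N_{i,t}>m_i(t+r_t/8)\big)\le64\rho_i^2/(m_ir_t)^2.$$
Put $a=(t+r_t/8)/T$ and $b=(t+3r_t/8)/T$. When $e_t\le r_t/8$, the binomial success probability is at least $b$. On $[a,b]$ we have $x(1-x)\le11r_t/(8T)$, so the Bernoulli relative entropy satisfies
$$\operatorname{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}\,dx\ge\frac{r_t}{44T}.$$
Since $m_i(t+r_t/8)\le N_ia$, the Chernoff bound gives
$$\mathbb P\big(e_t\le r_t/8,\ J_{i,t}<m_i(t+r_t/8)\big)\le e^{-m_ir_t/44}.$$
Each positive integer equals $r_t$ for at most two stages, and $\sum_{r\ge1}\min(1,x^2/r^2)\le2x$ for $x\ge0$. Hence the expected number of stages that are not good is at most
$$C\Big(\bar v+\sum_i\frac{1+\rho_i}{m_i}\Big).$$
Each such stage wastes at most $M$ runs.

**Good stages.** In a good stage, every run of design $i$ lies in $\mathcal R_{i,t}$, because that initial segment contains at least $N_{i,t}$ points. A wasted run has stage-$T$ rank greater than $N_{i,T}$.

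At most $(N_i+1-N_{i,T})^+$ wasted runs have rank at most $N_i+1$. This number has mean at most $2+\rho_i$. All other wasted runs from good stages lie in
$$\{u>\gamma_iq_T(\xi)\}\cap\bigcup_{t:\,r_t\ge\bar v}\mathcal R_{i,t}.$$
This set is empty if $\bar v>T$. Otherwise, by (3), the expected number of points in it is
$$\frac{N_i+1}T\,\mathbb E\int\max_{t:\,r_t\ge\bar v}(\ell_tq_t-Tq_T)^+\le C(m_i+2/T)\bar v\le C(m_i\bar v+1).$$
Adding all contributions, dividing by $M$ and using $m_i\le M$ proves part 2.

*Part 3.* Losslessness follows from part 1. Fixed replay chooses its points without looking at outputs, so its delay is the same for all simulators. Part 2 with one design and $\rho_i=0$ bounds the expected number of additional runs of design $i$ by $C(m_i\bar v+1)$. Summing over $i$ completes the proof. ∎

### A.7 Proof of Corollary 1

Part 1 follows from Theorem 2 and the bound $\mathbb P(B_T>Mh)\le\Delta_T/h$.

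The bounded fourth moments of the score make the Fisher information continuous. A family with continuously differentiable $\sqrt{q_\theta}$ and continuous Fisher information is differentiable in quadratic mean [17, Lemma 7.6]. Consequently, if $\theta_t=\theta^c+O(t^{-1/2})$, the law of $KMt$ independent scenarios under $\theta_t$ is contiguous to their law under $\theta^c$ [17, Theorem 7.2 and Example 6.5]. That is, events whose probability tends to zero under $\theta^c$ also have vanishing probability under $\theta_t$. The same then holds for the outputs.

For part 2, the count $N_{i,t}$ depends only on the first $Mt$ outputs of each design and on independent randomization. Since $\sqrt t(\hat\theta_t-\theta^c)$ is tight, contiguity gives $N_{i,t}/t\to m_i$ in probability under the fitted model. These ratios are bounded, so $\rho_i=o(T)$ and Theorem 2 applies.

Part 3 is the usual variance decomposition for fixed data [4]. For bounded outputs, differentiability in quadratic mean makes $\mu_i$ differentiable and $\sigma_i^2$ continuous at $\theta^c$. Given the data, $\sqrt T(\hat\mu_i-\hat\mu_k-\delta_{ik}(\hat\theta_T))$ converges in law to $\mathcal N(0,\sigma_i^2/m_i+\sigma_k^2/m_k)$ by Lyapunov's theorem. This limit does not depend on the data. The delta method applied to $\delta_{ik}(\hat\theta_T)$ gives the remaining, asymptotically independent term. ∎

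### A.8 Proof of Lemma 5

Put $w=1/\tau-1/t$ and $\kappa_s^2=v_sw$, so that $\sum_s\kappa_s^2=\kappa^2$. The hypotheses imply that $\kappa$ is bounded, that $\max_s\kappa_s/\kappa\to0$, and that $n_s\tau\ge\tau/v_s\to\infty$ uniformly in $s$. It suffices to consider subsequences along which $\kappa\to\kappa_0\ge0$. All estimates below are uniform in $s$, because the list of families is finite.

Let $\mathcal F_\tau$ be generated by the first $\tau$ batches. Given $\mathcal F_\tau$, draw $\xi$ and $\xi'$ from $q_\tau$, independently of each other and of everything else. Let $\mathcal G$ be generated by $\mathcal F_\tau$, $\xi$, $\xi'$ and the auxiliary randomness in $\lambda$.

**Step 1: moments of the log likelihood ratio.** Write $\log(q_t/q_\tau)(\xi)=\sum_sY_s$, and define $Y_s'$ from $\xi'$ in the same way. Then
$$Y_s=h_s^\top Q_s-k_s\mathrm{KL}_s,$$
where
$$h_s=\eta_s(\hat\theta_{s,t})-\eta_s(\hat\theta_{s,\tau}),\qquad Q_s=\sum_{j\le k_s}\big(D_s(\xi_{s,j})-\hat\theta_{s,\tau}\big),\qquad \mathrm{KL}_s=\mathrm{KL}\big(f_{s,\hat\theta_{s,\tau}}\,\|\,f_{s,\hat\theta_{s,t}}\big).$$
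Let $\Sigma_s(\theta)$ be the covariance of $D_s$ under $\theta$. Given all the data, $Q_s$ is centered, has covariance $k_s\Sigma_s(\hat\theta_{s,\tau})$, and has fourth moment $O(k_s^2)$.

Put $d_s=\bar D_{s,t}-\bar D_{s,\tau}$. Given $\theta_s^c$, it is centered with covariance $(w/n_s)\Sigma_s(\theta_s^c)$. The statistic $D_s$ has bounded moments of all orders on $\Theta_s$, so $\|d_s\|_8=O(\sqrt{w/n_s})$. Both estimates converge to $\theta_s^c$ in probability, and neither is changed by projection with probability tending to one. Taylor expansion, with the eighth moment bound controlling the remainders, gives
$$h_s=\Sigma_s(\hat\theta_{s,\tau})^{-1}d_s+o_{L^2}\big(\sqrt{w/n_s}\big),\qquad\mathrm{KL}_s=\tfrac12d_s^\top\Sigma_s(\theta_s^c)^{-1}d_s+o_{L^2}(w/n_s).$$
Also $|h_s|\le C|d_s|$ and $\mathrm{KL}_s\le C|d_s|^2$. Since $\kappa_s^2=k_sp_sw/n_s$, it follows that
$$\mathbb EY_s=-\tfrac12\kappa_s^2(1+o(1)),\quad\mathbb EY_s^2=\kappa_s^2(1+o(1)),\quad\mathbb EY_sY_s'=O(\kappa_s^4),\quad\mathbb EY_s^4=O(\kappa_s^4).$$
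The streams are independent. By Lyapunov's theorem, $\kappa^{-1}(\sum_sY_s,\sum_sY_s')$ converges in law to a pair of independent $\mathcal N(-\kappa_0/2,1)$ variables.

**Step 2: the same limit holds given $\mathcal G$.** Let $\pi_s$ be the prior density of the natural parameter. As in [5], the gradient of the posterior density integrates to zero. This gives
$$n_s\tau\big(\mathbb E[\theta_s^c\mid\mathcal F_\tau]-\bar D_{s,\tau}\big)=\mathbb E[\nabla\log\pi_s\mid\mathcal F_\tau],$$
and the right side is bounded in $L^2$. Moreover,
$$\mathbb E[d_s\mid\mathcal F_\tau]=(1-\tau/t)\big(\mathbb E[\theta_s^c\mid\mathcal F_\tau]-\bar D_{s,\tau}\big).$$
Its $L^2$ norm is therefore $O(w/n_s)=o(\sqrt{w/n_s})$. By Step 1, $\|\mathbb E[Y_s\mid\mathcal G]\|_2=o(\kappa_s)$.

For fixed real $x,x'$, the conditional characteristic function of the pair is $\prod_s\varphi_s$, where
$$\varphi_s=\mathbb E\big[e^{\mathrm i(xY_s+x'Y_s')/\kappa}\mid\mathcal G\big].$$
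The $\varphi_s$ are independent and have modulus at most one. Using $|e^{\mathrm iz}-1-\mathrm iz|\le z^2/2$, we get
$$\operatorname{Var}\prod_s\varphi_s\le\sum_s\operatorname{Var}\varphi_s\le\sum_s\big(o(\kappa_s^2/\kappa^2)+O(\kappa_s^4/\kappa^4)\big)\to0.$$
Hence the conditional law converges weakly, in probability, to the limit found in Step 1.

**Step 3: the integral.** Put
$$U(\xi)=\frac{q_t(\xi)/q_\tau(\xi)-1}\kappa,\qquad U^*=\frac{L-1}\kappa.$$
By Step 2, the bounded Lipschitz distance between the conditional law of $(U(\xi),U(\xi'))$ and the law of two independent copies of $U^*$ tends to zero in probability.

The variables $U^*$ are bounded in $L^2$. The variables $U(\xi)$ are uniformly integrable, for the following reasons.

- If $\kappa_0>0$, they are bounded below and have mean zero, which is also the mean of their limit in law.
- If $\kappa_0=0$, put $g=(q_t/q_\tau)^{1/4}(\xi)-1$. Then $|U|\le C(|g|+g^4)/\kappa$, and $\mathbb Eg^4\le C\kappa^4$ by (1).

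With $a=(\lambda/(yq_\tau)-1)/\kappa$, the difference in the lemma equals $y\kappa\int q_\tau F$, where
$$F(\xi)=(a(\xi)-U(\xi))^+-\mathbb E_L(a(\xi)-U^*)^+.$$
Truncate $U$ and $U^*$ to $[-A,A]$. By uniform integrability, this changes $\mathbb E|\int q_\tau F|$ by an amount that vanishes as $A\to\infty$, uniformly in $a$. After truncation, $F$ is bounded by $2A$, is 1-Lipschitz in $U$, and has mean zero when $U$ is replaced by $U^*$. Since $a(\xi)$ and $a(\xi')$ are $\mathcal G$-measurable,
$$\mathbb E\Big(\int q_\tau F\Big)^2=\mathbb E[F(\xi)F(\xi')]\to0$$
uniformly in $a$. ∎

### A.9 Proof of Theorem 3

Pass to a subsequence along which $T/v$ converges in $[0,\infty]$. If the limit is zero there is nothing to prove, because both $V$ and the delay of replay are at most $T$. Otherwise fix $\epsilon\in(0,1)$ and $X\ge1$, and set
$$t_0=\begin{cases}\lceil\epsilon T\rceil&\text{if }T/v\text{ is bounded},\\ T-\lceil Xv\rceil&\text{if }T/v\to\infty.\end{cases}$$
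In both cases $T/t_0$ and $(T-t_0)/v$ are bounded.

Fix $\delta\in(0,1)$ and divide $(t_0,T]$ into $O(1/\delta)$ blocks $(\tau,t]$ of length at most $\lceil\delta v\rceil$. For any two stages in $[t_0,T]$ we have $\kappa=O(v/T)$. The error in Lemma 5 is therefore $(y/T)\,o(v)$.

**Step 1: the lower bound.** Take $(\lambda_t)$ from Lemma 2 and define $\Psi_t$ by (5). Then $\Delta_T^{\max}\ge\mathbb E\Psi_T(T)$ and $\Psi_t(y)\ge(t-y)^+$. For each block, $\lambda_t\ge\lambda_\tau$ and Lemma 5 give
$$\mathbb E\Psi_t(y)\ge\max\{(t-y)^+,\ \mathbb E\Psi_\tau(yL_{\tau,t})\}-(y/T)\,o(v).$$
Iterate over the blocks and use $\mathbb EL_{\tau,t}=1$. This shows that $\mathbb E\Psi_T(T)\ge V'-o(v)$, where $V'$ is the value of the stopping problem when stopping is allowed only at block endpoints.

Consider any rule that stops inside a block, and let it continue to the lower endpoint of that block. Since $Z$ is a martingale, Jensen's inequality shows that the expected payoff falls by at most $\lceil\delta v\rceil-1\le\delta v$. Thus
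$$V'\ge V-\delta v-\mathbb E\max_{t<t_0}(t-TZ_t)^+.$$
The last term is at most $\epsilon T$ when $T/v$ is bounded. When $T/v\to\infty$, it is at most $Cv/X+o(v)$ by (12). Letting $\delta,\epsilon\to0$ and $X\to\infty$ proves the lower bound. It applies in particular to fixed replay.

**Step 2: the delay of replay in terms of its surplus.** It suffices to treat the design with the largest delay. Write $m=m_i$, $\lambda_t=H_{i,t}/m$ and $c_t=z_{i,t}/m$, so that
$$\lambda_t=\max(\lambda_{t-1},c_tq_t).$$
Define $\Psi_t$ by (5), and let $G=\max_{t\le T}|\int\lambda_t-t|$. By Lemma 4, $\mathbb E\int\lambda_t=t$ and $G$ is independent of the data. Doob's inequality and Assumption 2 give
$$\mathbb EG\le2\sqrt{T/m}=o(v).$$

By Lemma 4, the expected number of points that have stage-$T$ key at most $mT$ and have not been run is
$$m\,\mathbb E\int(Tq_T-\lambda_T)^+=m\,\mathbb E\Psi_T(T).$$
Among the first $mT$ points on the list, the number with a larger key is distributed as $(mT-\mathrm{Poisson}(mT))^+$, whose mean is at most $\sqrt{mT}$. Hence
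$$\Delta_T\le\mathbb E\Psi_T(T)+o(v).\tag{13}$$

**Step 3: a recursion for the surplus.** Fix a small $\alpha>0$ such that $\beta=\alpha v/T<1/2$. For a block $(\tau,t]$, put
$$\omega_{\tau,t}=27\beta^{-3}\int\max_{\tau<l\le t}|q_l^{1/4}-q_t^{1/4}|^4.$$
We claim that, for all $y>0$,
$$\Psi_t(y)\le\max\Big\{\int(\lambda_\tau-yq_t)^+,\ t-y+2\beta y\Big\}+G+y\,\omega_{\tau,t}.\tag{14}$$
If $c_l\le(1-\beta)y$ throughout the block, then
$$\Psi_t(y)\le\int(\lambda_\tau-yq_t)^++y\int\max_{\tau<l\le t}\big((1-\beta)q_l-q_t\big)^+.$$
Otherwise $\lambda_t\ge(1-\beta)yq_l$ for some $l$ in the block, and
$$\begin{aligned}\Psi_t(y)&=\int\lambda_t-y+\int(yq_t-\lambda_t)^+\\&\le t+G-y+2\beta y+y\int\big((1-2\beta)q_t-(1-\beta)q_l\big)^+.\end{aligned}$$
In both cases the last integral is at most $\omega_{\tau,t}$ by (10). This proves (14).

Since $t-(\tau+1)\le\delta v$, inequality (2) gives
$$\mathbb E\omega_{\tau,t}\le C'\alpha^{-3}\delta^2v/T,$$
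where $C'$ may depend on $\epsilon$ and $X$ but not on $\alpha$ or $\delta$.

Apply (14) first to $(t_0-1,t_0]$, where $\omega=0$. Then apply it to each block in turn, using Lemma 5 to replace $\int(\lambda_\tau-yq_t)^+$ by $\mathbb E_L\Psi_\tau(yL_{\tau,t})$. Recall that $\psi_t(y)\ge\max\{(t-y)^+,\mathbb E\psi_\tau(yL_{\tau,t})\}$, and that the product of independent $L_{t_0,\tau}$ and $L_{\tau,t}$ has the law of $L_{t_0,t}$. By induction, at every block endpoint $t$,
$$\Psi_t(y)\le\psi_t(y)+2\beta y+\mathbb E_L\int(\lambda_{t_0-1}-yL_{t_0,t}\,q_{t_0})^++\mathcal E_t(y).$$
The accumulated error $\mathcal E_t(y)$ is nonnegative. Because there are $O(1/\delta)$ blocks, it satisfies
$$\mathbb E\mathcal E_t(y)\le C'\alpha^{-3}\delta\,yv/T+(1+y/T)\,o(v).$$
Take $t=T$ and apply Lemma 5 to the stages $t_0$ and $T$. Letting first $\delta\to0$ and then $\alpha\to0$ gives, uniformly in $y$,
$$\mathbb E\Psi_T(y)\le\psi_T(y)+\mathbb E\int(\lambda_{t_0-1}-yq_T)^++(1+y/T)\,o(v).\tag{15}$$

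**Step 4: runs made before stage $t_0$.** If $T/v$ is bounded, the middle term of (15) is at most $t_0-1\le\epsilon T$. Letting $\epsilon\to0$ gives
$$\mathbb E\Psi_T(y)\le\psi_T(y)+(1+y/T)\,o(v).\tag{16}$$
Together with (13), this proves the upper bound in this case.

Now let $T/v\to\infty$ and put $t'=\lceil Xv\rceil$. Since $c_t\le\int\lambda_t\le t+G$,
$$(\lambda_{t_0-1}-Tq_T)^+\le(\lambda_{t'}-Tq_T)^++\max_{t'\le t\le t_0}(tq_t-Tq_T)^++G\max_{t'\le t\le T}q_t.$$
We bound the expected integral of each term on the right.

For the first term, fix $A>0$ and note that eventually $T\ge Av$. Replay does not depend on the horizon, so (16) applies at horizon $t'$. Lemma 5 and (16) give
$$\begin{aligned}\mathbb E\int(\lambda_{t'}-Avq_T)^+&\le\mathbb E\psi_{t'}(AvL_{t',T})+o(v)\\&\le\mathbb E\max_{t\le t'}(t-AvZ_t)^++o(v).\end{aligned}$$
Letting $A\to\infty$ and using (11) shows that the first term contributes $o(v)$.

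The second term contributes at most $Cv/X$ by (3).

For the third term, $q_t\le8q_T+8|q_t^{1/4}-q_T^{1/4}|^4$, so (2) gives $\mathbb E\int\max_{t'\le t\le T}q_t\le C$. Since $G$ is independent of the data, this term contributes $o(v)$.

Thus (15) gives $\mathbb E\Psi_T(T)\le V(T,v)+Cv/X+o(v)$. Letting $X\to\infty$ and using (13) proves the upper bound. The final assertion of the theorem follows from Lemma 3. ∎
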